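# ON RECOVERING A NETWORK FROM ITS p-RADII

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-radius $r_p$ of a network is the optimal value of its continuous $p$-center problem. We ask whether the sequence $r_1,r_2,\dots$ determines the network. Among connected networks with rationally independent edge lengths it does, except that a circle and a segment of equal length cannot be told apart. It suffices to know $r_p$ to within $o(p^{-2})$. For a tree with independent lengths we also find the limiting distribution of the second term of $r_p$, and how often each of the known candidates for $r_p$ is attained. A single pair of equal edges can destroy uniqueness.

**Key words.** location, $p$-centers, metric graphs, inverse problems, uniform distribution

## 1. Introduction.

A *network* is a finite connected graph $G=(V,E)$, with at least one edge and possibly with loops and parallel edges, in which each edge $e$ is a segment of length $d_e>0$. We write $A$ for the set of all points on these segments, $d(x,y)$ for the shortest-path distance in $A$, and $L$ for the total length. The *$p$-radius*

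$$r_p=\min_{y_1,\dots,y_p\in A}\ \max_{x\in A}\ \min_{1\le j\le p} d(x,y_j)$$

is the optimal value of the continuous $p$-center problem. Let $M(r)$ be the least number of centers that leave no point farther than $r$ from a center. Then $r_p$ is the least $r$ with $M(r)\le p$.

Megiddo and Tamir [9] compute $r_p$ on a tree within a time bound that does not depend on $p$. They start from the fact that $M(r)$ differs from $\sum_e\lfloor d_e/2r\rfloor$ by at most the number of edges, which gives $r_p=L/2p+O(p^{-2})$. To first order, then, all networks of the same length look alike, and the work of their algorithm goes into the remainder. We ask how much this remainder contains. *Do the numbers $r_1,r_2,\dots$ determine the network?* We have not found this question in the literature.

Vertices of degree two do not affect the metric, and they can be suppressed in every network except a circle. A circle has the radii $L/2p$, and so does a segment. Call a network *generic* if it has no vertex of degree two and its edge lengths are linearly independent over the rationals. On a given graph, almost every choice of lengths is independent. Our main result says that, for independent lengths, the circle and the segment are the only ambiguity.

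**THEOREM 1.** *Let $G$ and $G'$ be generic networks with radii $r_p$ and $r'_p$. If*

$$\liminf_{P\to\infty}\frac1P\sum_{p=1}^P p^2\,|r_p-r'_p|=0, \tag{1}$$

*then there is a length-preserving isomorphism between $G$ and $G'$.*

Condition (1) holds if the radii agree for all large $p$, or if they differ by $o(p^{-2})$. The error cannot be relaxed to $O(p^{-2})$, since any two networks of equal length agree to that order.

Table 1 summarizes what was known about the sequence of radii. Chandrasekaran and Tamir [4] showed that on a tree every $r_p$ has the form $d(u,v)/2j$, with $u,v$ leaves and $j$ an integer. This is the set of candidates searched in [9]. Tamir [15] found a corresponding set for general graphs. Ahn et al. [1] recently bounded $L/r_1$ in terms of the number $n_1$ of leaves and the cyclomatic number $\beta=|E|-|V|+1$. These results confine the radii, but they do not say which of the permitted values occur.

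TABLE 1. *Results on the sequence of $p$-radii.*

| Reference | Networks | Result |
|---|---|---|
| Chandrasekaran & Tamir [4] | trees | $r_p=d(u,v)/2j$ for some $u,v,j$ |
| Megiddo & Tamir [9] | trees | $p-L/2r_p$ is bounded |
| Tamir [15] | all | a set of candidates for $r_p$ |
| Ahn et al. [1] | all | $L\le(2\beta+n_1)r_1$ |
| Theorem 1 | generic | the radii distinguish any two networks |
| Theorem 2 | generic | $p-L/2r_p$ has a limiting distribution |
| Theorem 3 | generic trees | the frequency of each family of candidates |

The closest analogue of Theorem 1 is in spectral theory. Gutkin and Smilansky [5] showed that a simple metric graph with rationally independent lengths can be recovered from the spectrum of its Laplacian; see also [8]. Their tool is a trace formula, and we know of no such formula for the optimal value of a covering problem. We do borrow from that field the idea, due to Barra and Gaspard [2], of reading the sequence off a linear flow on a torus. Reconstruction of metric graphs from other invariants is studied in [10] and [11].

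A related problem is to describe the remainder itself. Put

$$\xi_p=p-\frac{L}{2r_p},$$

so that $r_p=L/2p+L\xi_p/2p^2+O(p^{-3})$. Define a random variable $X_k$ as follows: draw $k-1$ independent numbers uniformly from $[-\frac12,\frac12]$, discard the one of largest absolute value, and add up the rest.

**THEOREM 2.** *For a generic network, the empirical distribution of $\xi_1,\dots,\xi_P$ converges weakly as $P\to\infty$. The limit depends on the graph but not on the lengths. For a generic tree it is the distribution of a sum of independent variables $X_{\deg v}$, one for each vertex $v$ that is not a leaf.*

Thus on a generic tree the distribution of the $\xi_p$ sees only the degrees, while the sequence itself, together with $L$, determines everything.

**THEOREM 3.** *Let $u,v$ be distinct leaves of a generic tree. The set of positive integers $j$ for which $d(u,v)/2j$ is one of the radii has density*

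$$\pi(u,v)=\prod_w\frac1{\deg w-1},$$

*where $w$ runs over the interior vertices of the path from $u$ to $v$. The set of $p$ for which $r_p$ has this form has density $\pi(u,v)\,d(u,v)/L$.*

Finally, we examine what happens when the hypotheses of Theorem 1 are weakened.

**THEOREM 4.** (a) *Any two networks that satisfy* (1), *generic or not, have the same $L$ and the same value of $\max(\beta,1)$.*

(b) *There are two nonisometric trees with the same radii, in each of which the only rational relation among the lengths is that two of them are equal. For every $k\ge3$ there are $k!$ pairwise nonisometric trees with $3k$ edges and the same radii.*

(c) *For every generic network and every $P$, some other generic network has the same $r_1,\dots,r_P$.*

Theorem 1 compares generic networks with each other. We do not know whether a generic network can share its radii with a network whose lengths are dependent.

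## 2. The reconstruction.

### 2.1. An overview.

Put $t_0=0$, $t_p=1/2r_p$ and $N(t)=M(1/2t)$. Then $N(t)$ is the number of $p\ge0$ with $t_p<t$. In §2.2 we write $N(t)=\mu(td)$, where $d=(d_e)$ and $\mu$ is a function on $\mathbb R^E$ that depends on the graph alone and is periodic up to a linear term.

The proof of Theorem 1 then has three phases. The first turns (1) into an identity between the functions $\mu$ and $\mu'$ of the two networks. The second examines the minima of the periodic part, which reveal the integer lattice and a polyhedral cone. The third reads the edges, and then the vertices, off the lattice points of this cone.

Every edge has two *ends*, and the degree of a vertex is the number of ends at it. A *branch vertex* has degree at least three, and a *cubic* vertex has degree exactly three. We write $1_e$ for a unit vector of $\mathbb R^E$ and $\sigma(\ell)$ for the sum of the coordinates of $\ell$. Primes refer to $G'$.

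We use two forms of Weyl's theorem [7].

- If $W$ is the smallest rational subspace of $\mathbb R^m$ containing a vector $d$, then the line $td$ is uniformly distributed in the torus $W/(W\cap\mathbb Z^m)$.
- If $1,\alpha_1,\dots,\alpha_m$ are rationally independent, then the points $j\alpha$, $j=1,2,\dots$, are uniformly distributed modulo $\mathbb Z^m$.

In both cases the averages of a Riemann integrable function converge to its mean over the torus.

### 2.2. A formula for M(r).

In this subsection and the next, the networks are arbitrary. A *plan* chooses, for each vertex $v$, a number $s_v\in[0,\frac12]$ and one of the ends at $v$, called its *inlet*. For an end $h$ at $v$, put $a_h=-s_v$ if $h$ is the inlet and $a_h=s_v$ otherwise. Let $a(e)$ be the sum of $a_h$ over the two ends of $e$. Intuitively, the nearest center reaches $v$ through the inlet with range $s_v$ to spare. For every $\ell\in\mathbb R^E$, positive or not, define

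$$\mu(\ell)=\min_{\text{plans}}\ \sum_{e\in E}\lceil \ell_e-a(e)\rceil,\qquad g(\ell)=\mu(\ell)-\sigma(\ell). \tag{2}$$

The sum in (2) is the *cost* of the plan.

**ASSERTION 1.** *$N(t)=\mu(td)$ for all $t>0$.*

The proof is in the Appendix. Describing a cover by the number of centers on each edge, together with linear inequalities, is in the spirit of Tamir [14].

Clearly $\mu$ is nondecreasing in each coordinate, and $g$ is periodic with respect to $\mathbb Z^E$; compare [6] for graphs with unit lengths. If we fix the inlets and an integer upper bound for each term of (2), the feasible vectors $\ell$ form a closed polyhedron. Hence, within any box, each set $\{\mu\le j\}$ is a finite union of closed polyhedra. In particular $\mu$ is piecewise constant and lower semicontinuous. Together with monotonicity this gives

$$\mu(\tilde\ell)=\mu(\ell)\quad\text{for all }\tilde\ell\le\ell\text{ sufficiently close to }\ell. \tag{3}$$

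Let

$$\gamma=\frac12\sum_{v\text{ branch}}(\deg v-2)=\beta-1+\frac{n_1}2.$$

Given a plan, put $\eta_v=\frac12-s_v$ at branch vertices and $\eta_v=s_v$ at leaves. Let $\rho_e=\lceil\ell_e-a(e)\rceil-(\ell_e-a(e))$ be the rounding on $e$. The numbers $a_h$ at $v$ add up to $(\deg v-2)s_v$, so

$$\text{cost}-\sigma(\ell)+\gamma=\sum_{v\text{ branch}}(\deg v-2)\eta_v+\sum_{v\text{ leaf}}\eta_v+\sum_e\rho_e. \tag{4}$$

All terms on the right are nonnegative, so $g\ge-\gamma$. Taking every $s_v=0$ gives $g\le|E|$. Since $N(t_p)\le p<N(t)$ for $t>t_p$, we obtain the following.

**COROLLARY.** *$-\gamma\le\xi_p\le|E|$ for all $p\ge1$.*

For $p=1$ the lower bound is the inequality of [1].

### 2.3. Phase 1.

Let $W$ be the smallest rational subspace of $\mathbb R^E\times\mathbb R^{E'}$ that contains $(d,d')$.

**ASSERTION 2.** *If* (1) *holds, then $L=L'$, and every $(\ell,\ell')\in W$ satisfies $\sigma(\ell)=\sigma(\ell')$ and $\mu(\ell)=\mu'(\ell')$.*

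*Proof.* If $L\ne L'$, the Corollary gives $p^2|r_p-r'_p|\to\infty$, contrary to (1). So the rational equation $\sigma(\ell)=\sigma(\ell')$ holds at $(d,d')$, and therefore throughout $W$. It follows that $|\mu(\ell)-\mu'(\ell')|$ is a periodic, piecewise constant function on $W$.

Let $T=\min(t_P,t'_P)$, which is asymptotic to $P/L$. The numbers $pr_p$ and $pr'_p$ are bounded away from zero, so for some constant $c$,

$$\int_0^T|N(t)-N'(t)|\,dt\ \le\ \sum_{p\le P}|t_p-t'_p|\ \le\ c\sum_{p\le P}p^2|r_p-r'_p|.$$

By (1) and Weyl's theorem, $|\mu-\mu'|$ has mean zero on the torus. Thus $\mu=\mu'$ almost everywhere on $W$.

Now take any $(\ell,\ell')\in W$. Since $W$ contains the positive vector $(d,d')$, the nearby points of $W$ that are smaller in every coordinate form a nonempty open subset of $W$. At some of them $\mu=\mu'$, and (3) completes the proof. ∎

### 2.4. Phase 2.

For the rest of §2, both networks are generic and satisfy (1).

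Let $b_e$ be the number of ends of $e$ that lie at branch vertices. Call a plan *ideal* if all its $\eta_v$ vanish. In an ideal plan $a(e)\equiv b_e/2\pmod 1$, whatever the inlets. By (4), the minimum of $g$ is $-\gamma$, and it is attained exactly on the set

$$Z=\tfrac12 b+\mathbb Z^E.$$

At a point of $Z$, every ideal plan is optimal and involves no rounding.

For a branch vertex $v$, let $\delta_v\in\mathbb Z^E$ count the ends that each edge has at $v$. For an edge $e$ at $v$, put

$$w_{v,e}=2\cdot1_e-\delta_v.$$

Let $C$ be the convex cone generated by all the vectors $w_{v,e}$ and all the vectors $-1_e$. We have $\sigma(w_{v,e})=2-\deg v$. So $\sigma\le-1$ on every generator, and $C$ contains no line.

**ASSERTION 3.** *Let $z\in Z$, and let $U$ be a neighborhood of the origin on which $\|y\|_1<\frac12$. The vectors $y\in U$ with $\mu(z+y)\le\mu(z)$ generate the convex cone $C$.*

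*Proof.* Small positive multiples of $-1_e$ qualify by monotonicity. For $w_{v,e}$, take an ideal plan in which the inlet of $v$ is an end of $e$. If we lower $s_v$ by a small $\eta>0$ and add $\eta w_{v,e}$ to $z$, no term of (2) changes. So $\eta w_{v,e}$ qualifies too.

Conversely, let $y\in U$ satisfy $\mu(z+y)\le\mu(z)$, and take an optimal plan at $z+y$. The right side of (4) is then at most $-\sigma(y)\le\|y\|_1$. Let $e(v)$ be the edge that carries the inlet of $v$. Let $k$ be the vector of the terms of (2) for this plan. Let $k^0$ be the corresponding vector at $z$ for the ideal plan with the same inlets. Then

$$k-k^0=y-\sum_{v\text{ branch}}\eta_v\,w_{v,e(v)}+\sum_{v\text{ leaf}}\eta_v\,1_{e(v)}+\sum_e\rho_e1_e.$$

The left side is integral. Each coordinate of the right side has absolute value at most $2\|y\|_1<1$. Hence both sides vanish, and $y\in C$. ∎

The projection of $W$ to $\mathbb R^E$ is a rational subspace containing $d$. By independence it is all of $\mathbb R^E$, and similarly for $\mathbb R^{E'}$.

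Suppose that $(y,0)\in W$. Choose $(z,z')\in W$ with $z\in Z$. By Assertion 2, $\mu(z+\eta y)=\mu'(z')=\mu(z)$ for all real $\eta$. By Assertion 3, both $y$ and $-y$ lie in $C$, so $y=0$. The same argument applies to $G'$.

Thus $W$ is the graph of a linear isomorphism $\Phi:\mathbb R^E\to\mathbb R^{E'}$, with

$$\Phi d=d',\qquad \sigma\circ\Phi=\sigma,\qquad \mu'\circ\Phi=\mu.$$

Since $g'\circ\Phi=g$, we have $\gamma=\gamma'$ and $\Phi Z=Z'$. Taking differences of points of $Z$, and applying Assertion 3, we conclude that

$$\Phi\,\mathbb Z^E=\mathbb Z^{E'},\qquad \Phi C=C'. \tag{5}$$

In particular, $\Phi$ preserves primitive lattice vectors and congruence modulo 2.

### 2.5. Phase 3.

We know that $|E|=|E'|$. If this number is one, both networks are segments of length $L$. Assume from now on that it is larger. Then every edge has an end at a branch vertex.

*Two special graphs.* There are two connected graphs that consist of exactly two cubic vertices. The *theta* has three parallel edges, and the *dumbbell* has two loops joined by an edge. If $G$ is one of them, then $|E'|=3$, $\gamma'=1$ and $0\in Z'$. The last condition says that $G'$ has no leaves. So $G'$ has two vertices, both cubic, and is also one of the two graphs.

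In both cases $C$ is generated by three linearly independent primitive vectors.

- For a theta with lengths $d_1,d_2,d_3$, these are the three vectors $w_{v,e}$ at either vertex. In this basis $-d$ has the coordinates $\frac12(d_2+d_3)$, $\frac12(d_1+d_3)$, $\frac12(d_1+d_2)$.
- For a dumbbell with loops $e_1,e_2$ and connecting edge $f$, they are $1_f-2\cdot1_{e_1}$, $1_f-2\cdot1_{e_2}$ and $-1_f$. The coordinates of $-d$ are $\frac12d_{e_1}$, $\frac12d_{e_2}$, $d_f+\frac12(d_{e_1}+d_{e_2})$.

By (5), $G$ and $G'$ have the same unordered triple of coordinates. The strict triangle inequalities hold for a theta and fail for a dumbbell, and in either case the triple determines the lengths up to an automorphism. This proves Theorem 1 for these graphs, and we now assume that neither network is one of them.

*The edges.* Let $Y$ be the set of $y\in C\cap\mathbb Z^E$ with $\sigma(y)=-1$. Then $\Phi Y=Y'$.

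**ASSERTION 4.** *$Y$ consists of the vectors $-1_e$ and of the vectors $w_{v,e}$ with $v$ cubic and $e$ not a loop.*

*Proof.* These vectors clearly belong to $Y$. Let $y\in Y$. If $y\le0$, then $y=-1_e$ for some $e$.

Otherwise $y_e\ge1$ for some $e$. Write $y$ as a nonnegative combination of the generators. The coefficients, weighted by $-\sigma\ge1$, add up to one. A generator has a positive $e$-coordinate only if it is $w_{v,e}$ with $e$ not a loop, and that coordinate is then one. Hence only such generators occur, their coefficients add up to one, and their vertices are cubic.

If just one occurs, we are done. Otherwise $y=\eta w_{u,e}+(1-\eta)w_{v,e}$ with $0<\eta<1$, where $u$ and $v$ are the endpoints of $e$. An edge from $u$ or $v$ to a third vertex would have a fractional coordinate in $y$. So $V=\{u,v\}$, which is the case already excluded. ∎

If a cubic vertex carries a loop, call its other edge a *stem*. We have $w_{v,e}\equiv\delta_v\pmod2$. Two loopless cubic vertices have the same three edges only in a theta, and two loops have the same stem only in a dumbbell. The congruence classes of $Y$ modulo 2 are therefore of three kinds:

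1. the single vector $-1_e$, for each edge $e$ that is not a stem;
2. the pair $-1_f,\ 1_f-2\cdot1_e$, for each stem $f$ with its loop $e$;
3. the three vectors $w_{v,e}$, for each loopless cubic vertex $v$.

The map $\Phi$ sends each class onto a class of the same size. So the unit vectors of edges other than stems go to unit vectors of the same kind. There is also a bijection $f\mapsto f'$ between the stems such that $\Phi1_f$ is either $1_{f'}$ or $2\cdot1_{e'}-1_{f'}$, where $e'$ is the loop at $f'$.

The image of no other unit vector has a nonzero $f'$-coordinate. In the second alternative, then, $d'_{f'}=(\Phi d)_{f'}=-d_f<0$, which is impossible. Hence $\Phi$ permutes the unit vectors.

We use $\Phi$ to identify $E$ with $E'$. Now $d=d'$, $C=C'$ and $Z=Z'$. Since every $b_e$ is 1 or 2, it follows that $b=b'$.

*The vertices.* It remains to prove the following.

**ASSERTION 5.** *The cone $C$ and the vector $b$ determine the list of the vectors $\delta_v$ of the branch vertices.*

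*Proof.* Consider an extreme ray of $C$ that has a positive coordinate. It is spanned by a generator $w_{v,e}$ with $e$ not a loop. This generator is the primitive lattice vector on the ray, and $e$ is its only positive coordinate. The ray thus reveals $\delta_v=2\cdot1_e-w_{v,e}$. Let $D$ be the set of vectors revealed in this way. It depends only on $C$.

Let $v$ be a branch vertex such that some component of $G-v$ contains a leaf of $G$ or a cycle, a loop being counted as a cycle. Let $F$ consist of an edge $e$ from $v$ into this component, followed by a path to the leaf, or by a path to the cycle together with the cycle. Then $F$ has exactly one end at $v$. At every other branch vertex it has either no ends or at least two.

Consequently the functional $y\mapsto\sum_{f\in F}y_f$ is positive on $w_{v,e}$ and nonpositive on every other generator. So $w_{v,e}$ spans an extreme ray, and $\delta_v\in D$. In other words, if $\delta_v\notin D$, then $G-v$ is a forest that contains no leaf of $G$.

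Suppose that $\delta_u,\delta_v\notin D$ for two branch vertices $u\ne v$. Every vertex of degree at most one in the forest $G-v$ is joined to $v$ by two parallel edges. The cycle that they form must pass through $u$, because $G-u$ is a forest. So $u$ is the only such vertex, and the forest consists of $u$ alone. Thus $G$ is a *bundle*: two vertices joined by parallel edges, with no loops.

A bundle is also the only graph in which two branch vertices have the same vector $\delta$. For a bundle, $D$ consists of that common vector, since $C$ has an extreme ray with a positive coordinate.

In every case, therefore, the list consists of the members of $D$, once each, and at most one more vector. The list adds up to $b$, which determines the missing vector or shows that there is none. ∎

The vectors $\delta_v$ say which edges meet at each branch vertex, and all remaining ends are leaves. So $G$ and $G'$ are isomorphic by a map that preserves lengths. This proves Theorem 1.

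## 3. The distribution of the radii.

### 3.1. General networks.

Let $G$ be generic. For $t_{p-1}<t\le t_p$ we have $g(td)=p-Lt$. With $\xi_0=0$ and $0<|\theta|<2\pi$, this gives

$$\int_{t_{p-1}}^{t_p}e^{i\theta g(td)}\,dt=\frac{e^{i\theta(\xi_{p-1}+1)}-e^{i\theta\xi_p}}{i\theta L}.$$

Sum over $p\le P$ and divide by $t_P\sim P/L$. By Weyl's theorem,

$$\lim_{P\to\infty}\frac1P\sum_{p\le P}e^{i\theta\xi_p}=\frac{i\theta}{e^{i\theta}-1}\ \mathbb E\,e^{i\theta g(\ell)}, \tag{6}$$

where $\ell$ is uniformly distributed on $\mathbb R^E/\mathbb Z^E$.

The $\xi_p$ are bounded, and a distribution with bounded support is determined by its characteristic function near zero. Hence the empirical distributions converge. The right side of (6) does not involve $d$, which proves the first part of Theorem 2.

### 3.2. Trees.

Let $G$ be a tree, rooted at a leaf, and let $e_0$ be the edge at the root. For the next assertion we allow vertices of degree two. Given $\ell\in\mathbb R^E$, we define a number $\lambda_e$ for each edge, working upward, and write

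$$\lambda_e=n_e+\varepsilon_e,\qquad n_e\in\mathbb Z,\quad -\tfrac12<\varepsilon_e\le\tfrac12.$$

If the lower endpoint of $e$ is a leaf, put $\lambda_e=\ell_e$. Otherwise consider the *children* of $e$, the edges immediately below it. The *winner* $f^*$ is a child with the largest $|\varepsilon_f|$, a negative value being preferred in a tie. Put

$$\lambda_e=\ell_e+\sum_{f\text{ child}}n_f+\varepsilon_{f^*}. \tag{7}$$

This restates the usual bottom-up covering algorithm [3] in a form that suits us.

**ASSERTION 6.** *$\mu(\ell)=\lceil\lambda_{e_0}\rceil$.*

*Proof.* Give the upper end of $e$ the value $a\in[-\frac12,\frac12]$. We show by induction that the least cost of $e$ and everything below it is $\lceil\lambda_e-a\rceil$. The assertion follows, since $s=0$ is best at the root. The claim is clear when the lower endpoint $v$ of $e$ is a leaf.

Otherwise write $s=s_v$ and $\varepsilon=\varepsilon_{f^*}$. By induction, a child $f$ whose upper end has the value $a_f$ costs $n_f$ if $\varepsilon_f\le a_f$, and $n_f+1$ if not. Call the extra unit a *penalty*. We must show that the least value of the penalties plus the cost of $e$ is $\lceil\ell_e+\varepsilon-a\rceil$.

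This value is attained with $s=|\varepsilon|$, if the inlet of $v$ is put on $e$ when $\varepsilon\ge0$ and on $f^*$ when $\varepsilon<0$. For the lower bound there are three cases.

- If there is a penalty, the total is at least $1+\lceil\ell_e-\frac12-a\rceil$, which suffices.
- If there is none and the inlet is on $e$, then $s\ge\varepsilon$, and $e$ costs $\lceil\ell_e+s-a\rceil$.
- If there is none and the inlet is on a child $f$, then $\varepsilon_f\le-s$ and no child has a value above $s$. The choice of the winner forces $\varepsilon\le-s$, and $e$ costs $\lceil\ell_e-s-a\rceil$. ∎

Now let the tree be generic and let $\ell$ be uniformly distributed on the torus. The difference $\lambda_e-\ell_e$ depends only on the edges below $e$. Therefore *the numbers $\varepsilon_e$ are independent and uniform on $(-\frac12,\frac12]$.*

For a vertex $v$ that is not a leaf, let $S_v$ be the sum of $\varepsilon_f$ over the edges just below $v$, with the winner left out. By (7), $\lambda_{e_0}=\sigma(\ell)-\sum_vS_v$, so

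$$g(\ell)=\bigl(\lceil\lambda_{e_0}\rceil-\lambda_{e_0}\bigr)-\sum_vS_v.$$

The terms on the right depend on disjoint sets of the $\varepsilon_e$, so they are independent. The first is uniform on $[0,1)$. Its characteristic function is $(e^{i\theta}-1)/i\theta$, which cancels the factor in (6). By symmetry, $-S_v$ is distributed as $X_{\deg v}$. This completes the proof of Theorem 2.

### 3.3. The candidates that are attained.

To prove Theorem 3, root the tree at $v$, put $\Delta=d(u,v)$, and take $\ell=td$. Following the winners downward from an edge $e$ leads to a leaf $u(e)$. Modulo one, $\lambda_e$ equals $t$ times the distance from $u(e)$ to the upper endpoint of $e$.

Let $t=j/\Delta$. Suppose that two children of the same edge have equal $|\varepsilon_f|$, or that some child has $\varepsilon_f=\frac12$. Then $t$ times a nontrivial integer combination of the lengths $d_e$, $e\ne e_0$, is an integer. This contradicts independence, because $\Delta$ involves $d_{e_0}$.

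Hence the winners and the integers $n_f$ in (7) are constant near $t$. There $N(\tau)$ differs from $\lceil\tau\,d(u(e_0),v)\rceil$ by a constant. So $t$ is one of the $t_p$ if and only if $t\,d(u(e_0),v)$ is an integer, and then it equals $t_p$ for exactly one $p$. By independence, this happens if and only if $u(e_0)=u$. That is, the edge leading toward $u$ must win at every interior vertex of the path.

This event depends only on the numbers $jd_e/\Delta$ modulo one, for $e\ne e_0$, and it is a finite union of polyhedra up to their boundaries. The number 1 and the numbers $d_e/\Delta$, $e\ne e_0$, are rationally independent. By Weyl's theorem, the density of the event is its probability under the uniform distribution. Under that distribution, each of the $\deg w-1$ edges below a vertex $w$ is equally likely to win, independently for different $w$. The density is therefore $\pi(u,v)$.

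Among the roughly $LT$ values $t_p\le T$, the number that have the form $j/\Delta$ is thus $\pi(u,v)\Delta T+o(T)$. This proves Theorem 3.

We remark that, by [4] and independence, each radius belongs to exactly one pair of leaves. The densities therefore add up to one:

$$L=\sum_{\{u,v\}}\pi(u,v)\,d(u,v).$$

This identity is known in phylogenetics, where it is due to Pauplin [12] for binary trees and to Semple and Steel [13] in general. Its terms turn out to measure how often each pair of leaves is the bottleneck of the $p$-center problem.

## 4. The limits of reconstruction.

We now prove the three parts of Theorem 4.

(a) Assertion 2 gives $L=L'$ and $\mu(0)=\mu'(0)$. It suffices to show that $\mu(0)=\min(0,1-\beta)$; compare [6], where the equivalent case of unit lengths and $r=\frac12$ is treated.

The plans with all $s_v=0$ and with all $s_v=\frac12$ cost $0$ and $1-\beta$, respectively. For an arbitrary plan, let $S=\{v:s_v=\frac12\}$. An edge with both ends in $S$ costs $-1$ plus the number of its ends that are inlets. Every other edge costs at least zero, and at least one if it carries the inlet of a vertex of $S$. So the cost is at least $|S|$ minus the number of edges within $S$. This is zero if $S$ is empty, and at least $1-\beta$ otherwise.

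(b) To *fork* a pendant edge of length greater than $a$ is to attach a new edge of length $a$ at distance $a$ from its leaf.

**ASSERTION 7.** *In a tree, forking a pendant edge increases $N(t)$ by $\lceil at-\frac12\rceil$, whichever pendant edge is used.*

*Proof.* Subdivide the edge at the point of attachment, and root the tree at another leaf. The new edge has the same $\lambda=at$ as its twin, so the winning value in (7) does not change. The only effect is to add the integer $\lceil at-\frac12\rceil$ to $\lambda_e$ for every edge $e$ above the fork. Now apply Assertion 6. ∎

Take a star with legs $b_1,b_2,b_3$ and a smaller number $a$, the four numbers being rationally independent. Forking the first leg gives the lengths $b_1-a,\ a,\ a,\ b_2,\ b_3$. Forking the second gives $b_1,\ b_2-a,\ a,\ a,\ b_3$. The two trees have the same radii, and each has just one relation among its lengths. They are not isometric, because their pendant edges have different lengths.

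More generally, take a star with $k\ge3$ legs of distinct lengths, and $k$ distinct numbers smaller than all the legs. Fork each leg with a different one of these numbers. The $k!$ assignments give pairwise nonisometric trees with $3k$ edges and the same radii.

(c) Fix an optimal set of centers for each $p\le P$. The distance from such a set is piecewise linear with slopes $\pm1$, so it equals $r_p$ at only finitely many points. Attach a short pendant edge at an interior point of an edge, away from all these points.

If the new edge is short enough, the same centers still cover within $r_p$. The radii cannot decrease either, since a center on the new edge serves the old network no better than the point of attachment does. The position and the length of the new edge can be chosen so that all lengths remain independent. The new network is then generic and has two more edges than the old one.

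## Appendix. Covers and plans.

We prove Assertion 1. After scaling, the lengths are $\ell=td$ and the radius is $\frac12$. We identify an edge $e$ with $[0,\ell_e]$. Its end at $0$ is $h$, at the vertex $u$, and its other end is $h'$, at the vertex $v$. Possibly $u=v$.

**From a cover to a plan.** Let $Q$ be a covering set of centers. Assign each center in the interior of an edge to that edge. Assign each center at a vertex to one of the ends there, and thereby to an edge. Let $k_e$ be the number of centers assigned to $e$.

Put $s_v=\frac12-d(v,Q)$. If $v\in Q$, its inlet is the end to which it was assigned. Otherwise its inlet is the end by which some shortest path to $Q$ leaves $v$. It suffices to show that $k_e\ge\ell_e-a(e)$ for every $e$.

Suppose that $k_e=0$. If neither end is an inlet, then $e$ is covered through its ends, so $\ell_e\le s_u+s_v=a(e)$. If, say, $h$ is an inlet, the shortest path from $u$ runs through all of $e$, so $s_v=s_u+\ell_e$. Then $h'$ is not an inlet, since that would give $s_u=s_v+\ell_e$. Hence $a(e)=\ell_e$.

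Suppose that $k=k_e\ge1$, with centers at $q_1<\dots<q_k$. Consecutive centers are at most one apart. If $h$ is an inlet, then $q_1=\frac12-s_u$. If it is not, the interval $(0,q_1)$ is covered from its two sides, so $q_1\le\frac12+s_u$. In both cases $q_1\le\frac12+a_h$, and likewise $\ell_e-q_k\le\frac12+a_{h'}$. Adding these bounds gives $\ell_e\le k+a(e)$.

**From a plan to a cover.** Let $k_e=\lceil\ell_e-a(e)\rceil$. This is nonnegative because $\ell_e>0$ and $a(e)\le1$. Place centers on $e$ at

$$\min\bigl(\ell_e,\ a_h+i-\tfrac12\bigr),\qquad i=1,\dots,k_e.$$

Consecutive centers are at most one apart. The first is within $\frac12+a_h$ of the end $h$, and the last is within $\frac12+a_{h'}$ of the end $h'$.

We claim that every vertex $u$ is within $\frac12-s_u$ of a center, and we argue in order of decreasing $s_u$. Let the inlet of $u$ be the end $h$ of $e$; the case of $h'$ is symmetric. If $k_e\ge1$, the center of $e$ nearest to $h$ will do. If $k_e=0$, then $\ell_e+s_u\le a_{h'}\le s_v$. The claim is then already known for $v$, and it follows for $u$.

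Each edge is therefore covered for a distance $s_u\ge a_h$ from one end and $s_v\ge a_{h'}$ from the other. If $k_e=0$, this is the whole edge. Otherwise the centers on $e$ cover the rest. Thus a plan yields a cover whose size is at most its cost, and $N(t)=\mu(td)$.
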